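# Nonlinear Robust PCA under Adversarial Corruption: Exponential Accuracy up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies nonlinear robust principal component analysis when an adversary chooses the corrupted entries. The columns of a $p\times n$ matrix are drawn from an unknown $d$-dimensional analytic manifold, and a constant fraction of every row and every column is overwritten. How large can this fraction be? Can a sample be repaired when all of its neighbors have been falsified in the same way? We give a polynomial-time algorithm that recovers every entry with error $O(\exp(-cn^{1/d}))$. If distinct points of the manifold differ substantially in a fraction $\delta$ of their coordinates, the algorithm tolerates any corruption fraction below $\delta/4$. Manifolds in general position have $\delta\ge 1-2d/p$. No neighborhoods are supplied, and the recovery is Hölder stable under dense noise. We prove that the rate is optimal up to the constant $c$ and that no method can pass the fraction $1/4$. At every positive corruption fraction, patchwise methods have constant worst-case error, and so do all methods if the manifold is only assumed smooth.

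## 1 Introduction

Robust principal component analysis (RPCA) [7] splits a data matrix into a low-rank part and a sparse part. Images and gene expression profiles are often better described by a manifold than by a subspace, and their clean data matrices may have full rank. Lyu, Sha, Qin, Yan, Xie and Wang [17] therefore proposed nonlinear RPCA for the model
$$\tilde X_i=X_i+S_i+E_i,\qquad i=1,\dots,n. \tag{1}$$
Here the $X_i$ are independent samples from an unknown $d$-dimensional manifold $\mathcal M\subset\mathbb R^p$, the $S_i$ are sparse but arbitrarily large, and the $E_i$ are small. They asked whether $X$ and $S$ can be separated, and whether the entire manifold is more useful for this purpose than its individual patches.

The error bound in [17] assumes that the support of $S$ is random and that the patches are formed from the clean data. It contains the linearization error of each patch, so at a fixed patch radius it does not vanish as $n$ grows. Its proof adds up estimates that hold patch by patch, and the advantage of joint recovery is shown only by experiment. The kernel method of Fan and Chow [11] also assumes random locations, and its analysis is based on counting degrees of freedom.

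Random locations leave out an important kind of error. A sensor may saturate whenever a system enters a certain state, or a gene may be misread in every cell of one type. Neighboring samples are then wrong in the same coordinate and agree with one another. For linear data, the deterministic theory of RPCA [9, 13, 19] covers such errors, up to a fraction of order $1/(\mu r)$ per row and column at rank $r$ and coherence $\mu$. Applying that theory to a rank-$r$ approximation of a manifold does not settle the nonlinear problem. Higher accuracy requires a larger $r$, which lowers the tolerated fraction.

We solve the adversarial problem for closed analytic manifolds. There are three main conclusions.

1. All entries can be recovered in polynomial time with error $O(\exp(-cn^{1/d}))$, although a constant fraction of every row and column is corrupted. This rate is optimal up to $c$, even for a single corrupted entry.
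2. Let $\alpha$ and $\beta$ be the corrupted fractions per row and per column. In the limit where distinct points differ in almost all coordinates, recovery is possible when $\max\{\alpha,\beta\}<1/2$ and $\min\{\alpha,\beta\}<1/4$. It is impossible when either inequality is strictly reversed.
3. The manifold must be treated as a whole. Patchwise methods have constant error on the same problem, even if they are given the true neighborhoods.

To our knowledge, no earlier guarantee gives vanishing error in this setting. For comparison, $C^k$ manifolds are estimated from uncorrupted samples at the polynomial rate $(\log n/n)^{k/d}$ [1].

Several ingredients come from earlier work. Subspaces are treated as error-correcting codes in [16], and are learned by predicting coordinates from one another in [15]. Our local decoder follows Sudan's interpolation method [20], with Newton lifting as in [4]. Arora and Khot [2] brought that method to noisy real data. Robust polynomial fitting was developed further in [3, 14] for randomly located outliers, and in [5] with the help of an NP oracle. In those problems the inputs of the unknown function are given, whereas here every coordinate may be corrupted. Hölder stability of analytic continuation is classical [10, 22].

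## 2 Methodology

We write $x(j)$ for the $j$th coordinate of $x$ and $x(K)$ for its restriction to a set $K$. For vectors and matrices, $|\cdot|$ is the largest absolute entry. We assume $\mathcal M\subset[-1,1]^p$ and clip the entries of $\tilde X$ to $[-1,1]$, which does not increase their errors.

The method replaces the low-rank constraint by the requirement that coordinates predict one another. It works on a constant number $q$ of rows at a time, so in this section points have $q$ coordinates. Suppose that distinct points of the manifold differ in at least $\delta q$ coordinates. Call $K\subset[q]$ *large* if it omits fewer than $\delta q$ coordinates. For $x$ on the manifold, $x(K)$ then determines $x$.

Let $T_l$ be the Chebyshev polynomials. For constants $\omega\in(0,1)$ and $C_0$, let $\mathcal G_K$ be the set of functions
$$g=\sum_a c_a\prod_{j\in K}T_{a_j}(x(j))\qquad\text{with}\qquad \sum_a c_a^2\,\omega^{-\sum_j a_j}\le C_0^2 .$$
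This is a ball in a reproducing kernel Hilbert space with an explicit rational kernel. Its elements are holomorphic and uniformly bounded on a fixed complex neighborhood of $[-1,1]^K$. In particular, they are uniformly Lipschitz on the cube.

A *model* is a family of predictors $g_K=(g_{K,1},\dots,g_{K,q})$ with $g_{K,j}\in\mathcal G_K$, one for each large $K$. Given a tolerance $\tau$, a vector $z\in[-1,1]^q$ is *consistent* with the model if
$$|g_K(z(K))-z|\le\tau\quad\text{for all large }K. \tag{2}$$
We look for a model, a set of *decoded* columns $i$, and consistent vectors $Z_i$ such that
$$\#\{j:|Z_i(j)-\tilde X_i(j)|>\tau\}\le\beta q\quad\text{for every decoded }i, \tag{3}$$
$$\#\{\text{decoded }i:|Z_i(j)-\tilde X_i(j)|\le\sqrt\tau\}\ge(1-\alpha)n\quad\text{for every }j. \tag{4}$$

This problem is not convex, but it has two useful properties. First, every solution is close to the truth, so a proposed solution can be checked. Second, an accurate set $\mathcal C$ of points on one small piece of the manifold is enough to train a predictor, by the convex program
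$$\hat g=\arg\min_{g\in\mathcal G_K}\ \max_{z\in\mathcal C}|g(z(K))-z(j)|. \tag{5}$$

In §3 we explain the geometry behind these properties, and in §4 we state the results. In §5 we show how to find a piece of the manifold, and in §6 we assemble the algorithm. All proofs are in the appendix.

## 3 Geometric explanation

Suppose that $E=0$ and that there are infinitely many samples. A relation $g(x(K))=x(j)$ that holds on a positive fraction of the samples holds on all of $\mathcal M$, by the identity theorem for analytic functions. An adversary who controls a coordinate throughout one region therefore cannot hide its true values. They are determined by the rest of the manifold.

One ambiguity remains. Split the coordinates into halves $K$ and $K^c$, and let $\varphi$ be an analytic diffeomorphism of $\mathcal M$ close to the identity. Then
$$\mathcal M'=\{(x(K),\varphi(x)(K^c)):x\in\mathcal M\}$$
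is another analytic manifold. Any sample can be moved onto $\mathcal M'$ by changing either half of its coordinates. Change the first half in half of the samples, and the second half in the others. This alters half of every row and column. A matrix midway between the two data sets differs from each in a quarter of every row and column.

The proof shows that such regluing is the only way for (2)–(4) to fail. Sort the decoded columns by the set of coordinates on which $Z_i$ is correct. Two frequent sets with a large intersection must coincide, because their common coordinates predict the others. A counting argument then shows that one of these sets contains all coordinates.

## 4 Theoretical guarantees

We first specify the manifolds and the corruptions.

**Definition 4.1.** The class $\mathcal A(d,A,\delta)$ consists of compact connected sets $\mathcal M\subset[-1,1]^p$, with probability measures $\nu$ on them, satisfying the following conditions.

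- **(A1)** For each $x\in\mathcal M$ there is a holomorphic map $\Psi_x:\{u\in\mathbb C^d:|u|<1\}\to\mathbb C^p$ with $\Psi_x(0)=x$ and $|\Psi_x|\le A$. The image of $(-1,1)^d$ lies in $\mathcal M$ and contains all $y\in\mathcal M$ with $|y-x|\le1/A$. For real $u,v$ we have $|\Psi_x(u)-\Psi_x(v)|\ge|u-v|/A$.
- **(A2)** For Borel sets $U\subset(-1,1)^d$, we have $\operatorname{vol}(U)/A\le\nu(\Psi_x(U))\le A\operatorname{vol}(U)$.
- **(A3)** For all $x,y\in\mathcal M$, at least $\delta p$ coordinates satisfy $|x(j)-y(j)|\ge|x-y|/A$.

Every closed connected analytic submanifold of the cube, with a density bounded above and away from zero, satisfies (A1) and (A2) for some $A$.

Condition (A3) takes the place of incoherence. A coherence bound $|x-y|^2\le\mu\|x-y\|_2^2/p$ on the chords implies it with $\delta=1/(2\mu)$ and $A=\sqrt{2\mu}$. For almost every linear image of a compact manifold, any $2d+1$ coordinates give an embedding, by Whitney's general position argument. Compactness then gives (A3) with $\delta=1-2d/p$ and some $A$. For every $\delta<1$, §8.2 gives examples in which $A$ does not depend on $p$.

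**Definition 4.2.** The matrix $S$ is $(\alpha,\beta)$-*sparse* if its support lies in a set $\Omega\subset[p]\times[n]$ with the following properties. Each row of $\Omega$ has at most $\alpha n$ elements. Each column of $\Omega$ either has at most $\beta p$ elements or is full. Full columns are called *lost*, and entries outside $\Omega$ are called *clean*.

Lost columns represent samples that have been replaced entirely. There need not be any.

**Theorem 4.3.** *Let $d\ge1$, $A\ge1$, $0<\delta<1$, and let $\alpha,\beta\ge0$ satisfy*
$$\alpha<\tfrac12,\qquad\beta<\tfrac\delta2,\qquad\min\{\alpha,\beta\}<\tfrac\delta4. \tag{6}$$
*There are $c,C>0$, depending only on these five parameters, with the following property. Let $(\mathcal M,\nu)\in\mathcal A(d,A,\delta)$, and draw $X_1,\dots,X_n$ independently from $\nu$. Let an adversary who sees $\mathcal M$ and $X$ choose an $(\alpha,\beta)$-sparse $S$ and any $E$ with $|E|\le\sigma$. Given $\tilde X$, $\sigma$ and the five parameters, Algorithm 4 runs in time $C(np)^{O(1)}$. With probability at least $1-Cpe^{-cn}$, its output satisfies*
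$$|\hat X_i-X_i|\le C\big(\sigma+e^{-n^{1/d}}\big)^c\quad\text{for every column $i$ that is not lost.}$$

**Remark.** The probability is over the samples and the algorithm's independent random choices. When $\sigma=0$, entrywise accuracy $\varepsilon$ requires only $n=O(\log^d(1/\varepsilon)+\log p)$ samples. Subtracting $\hat X$ from the unclipped data recovers $S$ on the same columns, up to the same error plus $\sigma$. Gaussian noise of standard deviation $s$ is covered with high probability by taking $\sigma=2s\sqrt{\log(np)}$.

For the converse, call an error level $\varepsilon$ *unavoidable* if, for every estimator, some member of $\mathcal A(d,A,\delta)$ and some admissible $S,E$ without lost columns force $|\hat X-X|\ge\varepsilon$ with probability at least $1/6$.

**Theorem 4.4.** *Fix $d\ge1$ and $\delta,\alpha,\beta\in(0,1)$. There are $A,c,C>0$ such that the following hold for all sufficiently large $p$ and $n$. Except in (c), they hold with $\sigma=0$.*

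*(a) Error $c$ is unavoidable if $\alpha>1/2$, or if $\beta>\delta/2$, or if both $\alpha>1/4$ and $\beta>\delta/4$.*

*(b) Error $\exp(-Cn^{1/d})$ is unavoidable, even with one corrupted entry.*

*(c) For $0<\sigma\le c$, error $c\sigma^{1-c}$ is unavoidable.*

*(d) Error $c$ is unavoidable for estimators that compute each $\hat X_i$ from at most $\alpha n$ columns of $\tilde X$, selected using the pairwise distances of the clean data.*

*(e) Fix $k\ge1$. If analyticity in (A1) is replaced by bounds on the first $k$ derivatives, then an error $c_k>0$ independent of $n$ is unavoidable.*

Letting $\delta\to1$ in (6) and (a) gives the phase diagram stated in the introduction. Part (c) shows that the power of $\sigma$ in Theorem 4.3 must be less than one. Part (d) includes every method that works on a patch of $o(n)$ true nearest neighbors.

## 5 Estimating a piece of the manifold

Locally, the manifold is the graph of an analytic map over $d$ of its coordinates. Only a small constant fraction of the observed points may lie near this graph. We therefore need a decoder that tolerates a majority of outliers.

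### 5.1 A short review of polynomial inequalities

For a real polynomial $P(u)=\sum_ac_a(u-v)^a$ in $d$ variables, put
$$\|P\|_{v,r}=\sum_a|c_a|r^{a_1+\dots+a_d},\qquad\|P\|=\|P\|_{0,1}.$$
Let $P,P'$ have total degree at most $k$, and let $|v|\le1$. The definition and the binomial theorem give
$$\|P\|_{v,2r}\le2^k\|P\|_{v,r},\qquad2^{-k}\|P\|\le\|P\|_{v,1}\le2^k\|P\|. \tag{7}$$
These norms are submultiplicative. Mahler's inequality [18] gives a converse:
$$\|P\|_{v,r}\|P'\|_{v,r}\le4^{dk}\|PP'\|_{v,r}. \tag{8}$$
Finally, we use the Remez inequality of Brudnyi and Ganzburg [6], combined with the standard bound $\|P\|\le C_d^k\sup_{[-1,1]^d}|P|$. For each $\lambda>0$ there is $\Lambda=\Lambda(d,\lambda)\ge2$ such that
$$\|P\|\le\Lambda^k\sup_U|P|\quad\text{whenever }U\subset[-2,2]^d,\ \operatorname{vol}(U)\ge\lambda. \tag{9}$$

### 5.2 The proposed decoder

The decoder first interpolates all the points by a hypersurface. It then follows one branch by Newton's method, doubling the radius of validity at each step. Its parameters are integers $m,D\ge1$ and a constant $\Gamma$.

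**Algorithm 1: Decode a polynomial.** The input consists of $N=m(mD)^d$ points $(u_i,y_i)\in[-1,1]^d\times[-1,1]$.

1. Find $Q(u,y)=\sum_{l=0}^mQ_l(u)y^l$ vanishing at all the points, where $\sum_l\|Q_l\|=1$ and each $Q_l$ has degree at most $mD$ in each variable.
2. Choose $l\in\{0,\dots,m-1\}$ and $v\in[-1,1]^d$ uniformly. Set $P=\partial_y^lQ$. Let the constant polynomial $F_0$ be the real part of a random root of $P(v,\cdot)$.
3. For $t=1,\dots,t^*=\lceil2\Gamma D\rceil$, solve the linear program
$$F_t=\arg\min_{\deg G\le D}\big\|P(\cdot,F_{t-1})+\partial_yP(\cdot,F_{t-1})(G-F_{t-1})\big\|_{v,\,2^{t-t^*}}.$$
4. Return $\hat F=F_{t^*}$.

**Proposition 5.1.** *Given $d,m$ and $\Lambda_1\ge1$, there is $\Gamma\ge1$ such that the following holds for every $D$. Let $F$ have degree at most $D$ and $\|F\|\le2$. Suppose that a set $I\subset[N]$ satisfies $|y_i-F(u_i)|\le e^{-\Gamma D}$ for $i\in I$, and*
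$$\|G\|\le\Lambda_1^D\max_{i\in I}|G(u_i)|\quad\text{whenever }\deg G\le(d+1)mD. \tag{10}$$
*Then $\|\hat F-F\|\le e^{-D}$ with probability at least $1/(2m^2)$.*

### 5.3 Building a seed from the decoder

A finite set $\mathcal C\subset[-1,1]^K$ is a $(\theta,\eta)$-*seed for* $K$ if two conditions hold. Each of its points is within $\eta$ of some $x(K)$ with $x\in\mathcal M$, and at least $\theta n$ of the vectors $X_i(K)$ are within $\eta$ of $\mathcal C$.

**Algorithm 2: Find a seed for $K$.**

1. Choose a random $d$-element set $J\subset K$. Partition $[-1,1]^J$ into $h^{-d}$ cubes of side $2h$, and choose one at random. Let $w$ be its center.
2. For each $i$ with $\tilde X_i(J)$ in this cube, put $u_i=(\tilde X_i(J)-w)/h$. Draw $N$ of these indices uniformly with replacement.
3. For each $j\in K$, apply Algorithm 1 to the drawn points $(u_i,\tilde X_i(j))$, obtaining $\hat F_j$.
4. Return the clipped vectors $(\hat F_j(u_i))_{j\in K}$ for all $i$ in the cube.

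## 6 Optimization algorithm

A single trial proposes a solution of (2)–(4) and checks it. If any step is undefined, for instance because a chosen cube is empty, the trial rejects.

**Algorithm 3: One trial on $q$ rows.**

1. For each $j\in[q]$, choose a random $K_j\ni j$ omitting at most $\beta q$ coordinates. Run Algorithm 2 for $K_j$ to obtain $\mathcal C_j$.
2. For each $j$, use (5) on $\mathcal C_j$ to fit a predictor of coordinate $j$ from $K_1\cap K_j$. Apply these $q$ predictors to each point of $\mathcal C_1$ and clip, obtaining $\mathcal C\subset[-1,1]^q$.
3. Use (5) on $\mathcal C$ to fit $g_{K,j}$ for every large $K$ and every $j$.
4. For each $i$, search the clipped vectors $g_K(\tilde X_i(K))$, with $K$ large, for one satisfying (2) and (3). If there is one, call it $Z_i$ and declare $i$ decoded.
5. Accept if (4) holds.

A trial succeeds with constant probability, and an accepted trial is never wrong. Repetition and a median over random sets of rows complete the method.

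**Algorithm 4: Adversarial nonlinear RPCA.** For each $j\in[p]$, carry out steps 1 and 2 independently $n$ times, and then step 3.

1. Form a $q\times n$ matrix from row $j$ of $\tilde X$ and $q-1$ independent uniformly chosen rows.
2. Run a sufficiently large constant number of trials on this matrix, with parameters $(\alpha+\gamma,\beta+\gamma,\delta-\gamma)$. For each $i$, record $Z_i(1)$ from the first accepted trial that decodes $i$, or record $0$ if there is none.
3. Let $\hat X_i(j)$ be the median of the $n$ recorded values.

The appendix fixes the constants $q,\gamma,\omega,C_0,m,h,\Gamma$. It takes $D$ of order $\log(1/\epsilon)$ and $\tau$ a small power of $\epsilon$, where $\epsilon=\sigma+e^{-c_0n^{1/d}}$. If $\epsilon$ exceeds a small constant, we simply return zero.

There are $O(np)$ trials. Each solves $O(D)$ linear programs with $O(D^d)=O(n)$ variables, and a bounded number of programs (5). By the representer theorem, each of the latter has $O(n)$ variables. The input and the intermediate results are needed only to accuracy $\epsilon^{O(1)}$, so polynomially many bits suffice. This gives the stated running time.

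## 7 Conclusion

We showed that data on a closed analytic manifold can be separated from adversarial sparse noise in polynomial time and with exponentially small error. The tolerated corruption fractions are optimal as $\delta\to1$. The gap between Theorem 4.3 and Theorem 4.4(d) proves a benefit of treating the manifold as a whole.

The result is theoretical. The constants are large, the exponent $c$ is small, and dense noise is bounded rather than averaged. We do not determine the best exponent of $\sigma$. For fixed $\delta<1$, the range $\delta/4\le\alpha\le1/4$, $\delta/4\le\beta\le\delta/2$ also remains open.

## 8 Appendix

### 8.1 Proof of Theorem 4.3

In §§8.1.1–8.1.4 the ambient dimension is $q$, and the constants $c,C$ may depend on $q$. We construct global predictors, prove a quantitative identity theorem, analyze the seeds, and then analyze one trial. In §8.1.5 we remove the dependence on the ambient dimension.

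Write $B(x,r)=\{y\in\mathcal M:|y-x|\le r\}$, and let $\mathbb D(w,r)$ be the open complex polydisc. By (A3),
$$|x-y|\le A|x(K)-y(K)|\quad\text{for }x,y\in\mathcal M\text{ and large }K. \tag{11}$$
By (6), every set omitting at most $2\beta q$ coordinates is large. The Schwarz lemma gives $|\Psi_x(u)-x|\le2A|u|$, so (A2) yields
$$\nu(B(x,r))\ge cr^d\qquad(0<r\le1). \tag{12}$$
Hence $Cr^{-d}$ balls of radius $r$ cover $\mathcal M$. These last two constants depend only on $d$ and $A$.

#### 8.1.1 Local charts and global predictors

**Lemma 8.1.** *There are constants $r_0\in(0,1)$ and $H\ge1$ with the following property. For each $x\in\mathcal M$ and each large $K$, there are a $d$-element set $J\subset K$ and a holomorphic map $f:\mathbb D(x(J),r_0)\to\mathbb C^q$ with $|f|\le A$. This map sends real points into $\mathcal M$, and $f(y(J))=y$ for $y\in B(x,r_0/2)$. Moreover,*
$$\nu\{y\in B(x,r_0/2):y(J)\in U\}\le H\operatorname{vol}(U).$$

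**Proof.** By (A1) and (11), the matrix $L=\Psi_x'(0)$ satisfies $|(Lv)(K)|\ge|v|/A^2$ for real $v$. Choose the $d$ rows $J\subset K$ with the largest absolute determinant. By Cramer's rule, each row in $K$ is a combination of these with coefficients in $[-1,1]$. Thus $|(Lv)(J)|\ge|v|/(dA^2)$.

Cauchy's estimates bound the second derivatives of $\Psi_x$ near zero. The inverse function theorem therefore gives uniform radii $r_0,r_1<1$ such that $u\mapsto\Psi_x(u)(J)$ is injective on $\mathbb D(0,r_1)$ and has an inverse $\psi:\mathbb D(x(J),r_0)\to\mathbb D(0,r_1)$ with bounded derivative. This inverse is real at real points.

Shrink $r_0$ so that $Ar_0\le r_1$, and put $f=\Psi_x\circ\psi$. Each $y\in B(x,r_0/2)$ equals $\Psi_x(u)$ with $|u|<r_1$, so $u=\psi(y(J))$. The measure bound follows from (A2). ∎

The next lemma is a uniform version of Cartan's extension theorem [8]. We use Hörmander's theorem [12, Theorem 4.4.2] in the following form. Let $\mathcal D\subset\mathbb C^k$ be open, bounded and convex, and let $\varphi$ be plurisubharmonic on $\mathcal D$. For every $\bar\partial$-closed $(0,1)$-form $\xi$ with $\int|\xi|^2e^{-\varphi}<\infty$, there is $v$ with $\bar\partial v=\xi$ and
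$$\int_{\mathcal D}|v|^2e^{-\varphi}\le C_{\mathcal D}\int_{\mathcal D}|\xi|^2e^{-\varphi}.$$

**Lemma 8.2.** *The constants $\omega$ and $C_0$ can be chosen so that, for every large $K$ and every $j$, some $G\in\mathcal G_K$ satisfies $G(x(K))=x(j)$ for all $x\in\mathcal M$.*

**Proof.** Let $k=\#K$ and $\mathcal N=\{x(K):x\in\mathcal M\}$.

*A predictor near $\mathcal N$.* For $x\in\mathcal M$, put $\psi(u)=\Psi_x(u)(K)$ and consider the equation
$$\psi'(u)^T(\psi(u)-z)=0.$$
At $(u,z)=(0,x(K))$, its derivative in $u$ is $\psi'(0)^T\psi'(0)$, which has a uniformly bounded inverse. The implicit function theorem gives uniform radii $r,r_1<1$ such that each $z\in\mathbb D(x(K),r)$ has a unique solution $u_x(z)\in\mathbb D(0,r_1)$. This solution is holomorphic in $z$.

Let $z$ in this polydisc be real, and let $y(K)$ be a Euclidean nearest point of $\mathcal N$ to $z$. By (11), $|y-x|\le Cr$. After shrinking $r$, we have $y=\Psi_x(u)$ with $|u|<r_1$, and $u$ solves the equation. Hence $\Psi_x(u_x(z))=y$, whichever $x$ was used.

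Two intersecting polydiscs with real centers share a real open set. The maps $\Psi_x\circ u_x$ therefore glue to a holomorphic map $\Pi$ on the complex $r$-neighborhood of $\mathcal N$. It satisfies $|\Pi|\le A$ and $\Pi(x(K))=x$, and it sends real points into $\mathcal M$.

*Extension to the cube.* Put $\Theta(z)=z-\Pi(z)(K)$, and let $s(z)$ be the distance from $\operatorname{Re}z$ to $\mathcal N$. For real $z$ we have $|\Theta(z)|\ge s(z)$. By Cauchy's estimates, there is a constant $\rho\le r/4$ such that on
$$\mathcal D=\{z:|\operatorname{Re}z|<2,\ |\operatorname{Im}z|<\rho\}$$
we have $|\Theta|\ge r/10$ wherever $r/5\le s\le r/2$.

Choose a smooth function $\chi$ of $\operatorname{Re}z$, with values in $[0,1]$ and uniformly bounded first and second derivatives, which equals $1$ where $s\le r/4$ and $0$ where $s\ge r/2$. Set
$$\varphi=2k\chi\log\|\Theta\|_2+C\|z\|_2^2.$$
The first term is plurisubharmonic where $s<r/4$, and has bounded second derivatives where $s>r/5$. Thus $\varphi$ is plurisubharmonic on $\mathcal D$ for large $C$. It is bounded above everywhere, and bounded below on the support of $\bar\partial\chi$.

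Apply Hörmander's theorem to $\xi=\bar\partial(\chi\Pi_j)=\Pi_j\bar\partial\chi$, where $\Pi_j$ is the $j$th component of $\Pi$. Then $G=\chi\Pi_j-v$ is holomorphic on $\mathcal D$, with $L^2$ norm at most $C$. Near $x(K)$, the function $v$ is holomorphic and $e^{-\varphi}\ge c\|z-x(K)\|_2^{-2k}$. This weight is not integrable near $x(K)$, so $v(x(K))=0$. Hence $G(x(K))=x(j)$.

The mean value inequality bounds $G$ on the $\rho/2$-neighborhood of the cube. Replacing $G(z)$ by $(G(z)+\overline{G(\bar z)})/2$ makes it real on the cube. Its Chebyshev coefficients then decay at a uniform geometric rate. So $G\in\mathcal G_K$ when $\omega$ is close to $1$ and $C_0$ is large. ∎

#### 8.1.2 From a fraction of the samples to the whole manifold

We use the Vapnik–Chervonenkis (VC) inequality [21, Theorem 8.3.23], combined with the bounded differences inequality. For $N$ independent identically distributed points and a class of sets of VC dimension $V$, all empirical frequencies are within $C\sqrt{V/N}+t$ of their probabilities, with probability at least $1-e^{-2Nt^2}$.

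Consider the sets $\{y\in R:|P(y(J))|\le1\}$, where $R\subset\mathbb R^q$ is an axis-parallel box, $\#J=d$, and $\deg P\le c_0n^{1/d}$. Their VC dimension is at most $C(1+c_0^dn)$. Let $\mathcal E$ be the event that the fraction of the $X_i$ in each such set is within $\zeta$ of its $\nu$-measure. For any constant $\zeta>0$, a sufficiently small $c_0\in(0,1)$ gives
$$\mathbb P(\mathcal E)\ge1-Ce^{-cn}. \tag{13}$$

The arguments below impose finitely many upper bounds on $\zeta$, none of which depends on $c_0$. We choose $\zeta$ to meet them, and then choose $c_0$. Until §8.1.5 we assume that $\mathcal E$ holds and that $\epsilon=\sigma+e^{-c_0n^{1/d}}$ is below a sufficiently small constant. Note that $\mathcal E$ covers all degrees up to $\log(1/\epsilon)$.

**Lemma 8.3.** *Fix $\theta,\rho>0$. Let $g$ be holomorphic and bounded by $1$ on the complex $\rho$-neighborhood of $[-1,1]^q$, and real at real points. If $\eta\ge\epsilon$ and $|g(X_i)|\le\eta$ for at least $\theta n$ indices, then $|g|\le C\eta^c$ on $\mathcal M$. The constants may depend on $\theta$ and $\rho$.*

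**Proof.** We may assume $\eta<1$. Choose a constant $r\le r_0/16$ so that every chart $f$ of Lemma 8.1 maps $\mathbb D(x(J),8r)$ into the domain of $g$.

First suppose that the $\theta n$ samples lie in one ball $B(x,r)$. Take a chart $(J,f)$ at $x$. Let $\Lambda$ be the constant in (9) for $\lambda=\theta/(2H)$, and choose $h\le\Lambda^{-2}$ with $1/h$ an integer. Split $x(J)+[-r,r]^d$ into $h^{-d}$ equal cubes. One of them, with center $w$, contains $X_i(J)$ for at least $\theta h^dn$ of these samples.

Let $k\ge0$ be the least integer with $h^{k+1}\le\eta$. Then $k\le\log(1/\epsilon)$ and $\Lambda^k\le\eta^{-1/2}$. The function $u\mapsto g(f(w+hru))$ is bounded by $1$ on $\mathbb D(0,7/h)$. On the closed unit polydisc, its Taylor polynomial $P$ of degree $k$ therefore has error at most $\sum_{l>k}(h/7)^l\le\eta$.

Put $U=\{u\in[-1,1]^d:|P(u)|\le2\eta\}$. The event $\mathcal E$ and Lemma 8.1 give
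$$\theta h^d-\zeta\le H(hr)^d\operatorname{vol}(U).$$
For $\zeta\le\theta h^d/2$, this implies $\operatorname{vol}(U)\ge\lambda$. By (9), $\|P\|\le2\sqrt\eta$, so $|g\circ f|\le3\sqrt\eta$ on $\mathbb D(w,hr)$. Apply Hadamard's three circles theorem on complex lines through $w$, with radii $hr$, $3r$ and $7r$. It gives
$$|g|\le C\eta^c\quad\text{on }B(x,2r).$$

In the general case, one ball of a bounded cover contains a constant fraction of the given samples, so this estimate holds for some $x$. If $x'\in B(x,r)$, then $B(x',r)\subset B(x,2r)$. For small $\zeta$, the ball $B(x',r)$ contains at least $cr^dn$ samples, by (12) and $\mathcal E$. We can therefore repeat the argument at $x'$, with $C\eta^c$ in place of $\eta$. The manifold is connected and is covered by boundedly many balls of radius $r/2$. Every point is thus reached in a bounded number of steps. ∎

**Lemma 8.4.** *Let $\mathcal C$ be a $(\theta,\eta)$-seed for $K$, with $\theta$ constant and $\eta\ge\epsilon$. Let $K'\subset K$ be large and $j\in K$. The predictor $\hat g$ of coordinate $j$ from $K'$ fitted by (5) satisfies $|\hat g(x(K'))-x(j)|\le C\eta^c$ on $\mathcal M$.*

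**Proof.** The function of Lemma 8.2 is Lipschitz, so its residual on $\mathcal C$ is at most $C\eta$. The same then holds for $\hat g$. Since $\hat g$ is also Lipschitz, its residual is at most $C\eta$ at $\theta n$ of the $X_i$. Apply Lemma 8.3 to a constant multiple of $x\mapsto\hat g(x(K'))-x(j)$. ∎

#### 8.1.3 The decoder and the seeds

**Proof of Proposition 5.1.** The polynomial $Q$ exists because it has $(m+1)(mD+1)^d>N$ coefficients. Several factors of size at most $C^D$ appear below, with $C$ depending only on $d,m,\Lambda_1$. Choose $b\ge3$ so that each of them is at most $e^{bD}$. Set
$$\Gamma=(20^m+1)b,\qquad\eta_l=\exp(-20^{m-l}bD),\qquad g_l(u)=(\partial_y^lQ)(u,F(u)).$$
Each $g_l$ has degree at most $(d+1)mD$.

*Choosing the derivative.* For $i\in I$, the equation $Q(u_i,y_i)=0$ gives $|g_0(u_i)|\le m2^me^{-\Gamma D}$. By (10), $\|g_0\|\le\eta_0$. On the other hand, $Q=\sum_lg_l\,(y-F)^l/l!$. Taking coefficient norms gives $1\le\sum_l3^l\|g_l\|/l!$, so some $\|g_l\|$ exceeds $e^{-3}\ge\eta_m$.

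Let $l+1$ be the first index with $\|g_{l+1}\|>\eta_{l+1}$, and put $\eta=\eta_{l+1}$. The algorithm chooses this $l$ with probability $1/m$. In that case
$$\|P(\cdot,F)\|\le\eta^{20},\qquad\|\partial_yP(\cdot,F)\|>\eta.$$
From now on, every factor $C^D$ is at most $1/\eta$.

*Choosing the starting point.* By (9), the inequality $|\partial_yP(v,F(v))|\ge\eta^2$ holds for at least half of the points $v$ in the cube. A polynomial $\phi$ of degree at most $m$ has a root within $m|\phi(y)/\phi'(y)|$ of any $y$ with $\phi'(y)\ne0$. For such a $v$, we therefore have $|F_0-F(v)|\le m\eta^{18}$ with probability at least $1/m$. Assume that all three choices succeed.

*The Newton steps.* We claim that $\|F_t-F\|_{v,2^{t-t^*}}\le\eta^{10}$ for every $t$. Since $2^{-t^*}\le\eta^{20}$, the norm at $t=0$ is at most $m\eta^{18}+2^{D+1}\eta^{20}\le\eta^{10}$.

Suppose the claim holds at $t-1$, and put $r=2^{t-t^*}\le1$. By (7), $\|F_{t-1}-F\|_{v,r}\le\eta^9$. Let $L(G)$ be the expression inside the norm in step 3. Taylor's formula in $y$ and submultiplicativity give
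$$\|L(F)\|_{v,r}\le\|P(\cdot,F)\|_{v,r}+C^D\|F-F_{t-1}\|_{v,r}^2\le2\eta^{17}.$$
The minimizer $F_t$ satisfies the same bound. Subtracting, we obtain
$$\|\partial_yP(\cdot,F_{t-1})(F_t-F)\|_{v,r}\le4\eta^{17}.$$
The norm of the first factor is at least its absolute value at $v$, which is at least $\eta^2-C^D\eta^{10}\ge\eta^2/2$. Now (8) gives $\|F_t-F\|_{v,r}\le8\eta^{14}\le\eta^{10}$, proving the claim.

At $t=t^*$, (7) yields $\|\hat F-F\|\le\eta^9\le e^{-D}$. ∎

**Lemma 8.5.** *There are constants $m,\Gamma,h,c_1,\theta_0$ such that the following holds with $D=\lfloor c_1\log(1/\epsilon)\rfloor$. Let $K$ be large, and suppose that at least $2^{-q-1}n$ columns are clean on $K$. Then Algorithm 2 returns a $(\theta_0,C\epsilon^c)$-seed for $K$ with probability at least $c$.*

**Proof.** For a constant $\theta_1$, some ball $B(x,r_0/4)$ contains $X_i$ for at least $\theta_1n$ of these columns. Call these columns *inliers*. Take $J\subset K$ and $f$ from Lemma 8.1. Let $\Lambda$ be the constant in (9) for $\lambda=\theta_1/(8H)$. We will choose $m$ using only $d$ and $\theta_1$, and then $\Gamma$, $h$ and $c_1$, in this order.

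*A cube with many inliers.* For a grid cube with center $w$, let $n_w$ be the number of indices with $\tilde X_i(J)$ in the cube, and let $n_w'$ be the number of inliers among them. Since $\sum_w(n_w+h^dn)=2n$, some cube satisfies
$$n_w'\ge\tfrac12\theta_1(n_w+h^dn). \tag{14}$$
With constant probability, the algorithm chooses this $J$ and this cube. For small $h$ and $\epsilon$, the cube lies within $r_0/2$ of $x(J)$. For an inlier in the cube, $u_i^0=(X_i(J)-w)/h$ is within $\sigma/h$ of $u_i$ and belongs to $[-2,2]^d$.

*Verifying (10).* Put $k=(d+1)mD$, which is at most $\log(1/\epsilon)$ for small $c_1$. Let $\deg G\le k$ and $\|G\|=1$. By (9), the subset of $[-2,2]^d$ where $|G|\le\Lambda^{-k}/2$ has volume less than $\lambda$. Take $\zeta\le\theta_1h^d/8$. By $\mathcal E$ and Lemma 8.1, the number of inliers with $u_i^0$ in this subset is at most
$$(H\lambda h^d+\zeta)n\le\theta_1h^dn/4\le n_w'/2.$$
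For small $c_1$ and $\epsilon$, the other inliers in the cube satisfy
$$|G(u_i)|\ge\Lambda^{-k}/2-k2^k\sigma/h\ge\Lambda^{-k}/4.$$

By (14), the set $\{\text{inliers }i\text{ in the cube}:|G(u_i)|\ge\Lambda^{-k}/4\}$ therefore contains at least a fraction $\theta_1/4$ of the indices in the cube. As $G$ varies, these sets have VC dimension at most $C_d(mD)^d=C_dN/m$. Choose $m$ large in terms of $d$ and $\theta_1$. By the VC inequality, the $N$ drawn indices meet all these sets with probability at least $1/2$. In that case the drawn inliers satisfy (10) with $\Lambda_1=4\Lambda^{(d+1)m}$. Take $\Gamma$ from Proposition 5.1.

*Verifying the approximation.* Fix $j\in K$, and let $f_j$ be the $j$th component of $f$. By Cauchy's estimates, the degree-$l$ part of the Taylor series of $u\mapsto f_j(w+hu)$ has norm at most $A(2dh/r_0)^l$. Its constant term lies in $[-1,1]$. For small $h$, its Taylor polynomial $F$ of degree $D$ thus satisfies $\|F\|\le2$ and has error at most $e^{-\Gamma D}/2$ on $[-1,1]^d$.

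For inliers in the cube, $|\tilde X_i(j)-f_j(w+hu_i)|\le C\sigma$. This is at most $e^{-\Gamma D}/2$ for small $c_1$ and $\epsilon$. Proposition 5.1 now applies, and all the calls to Algorithm 1 succeed with probability at least $(2m^2)^{-q}$.

Each returned vector is then within $2e^{-D}$ of $f(w+hu_i)(K)$, and $f(w+hu_i)\in\mathcal M$. For an inlier, the returned vector is within $2e^{-D}+C\sigma$ of $X_i(K)$. By (14), we may take $\theta_0=\theta_1h^d/2$. ∎

#### 8.1.4 Analysis of one trial

**Lemma 8.6.** *For $\tau=\epsilon^{c_2}$ with a small constant $c_2>0$, a trial accepts and decodes every column that is not lost, with probability at least $c$.*

**Proof.** Each row $j$ is clean in at least $n/2$ columns, none of which is lost. Hence some $K_j\ni j$, omitting at most $\beta q$ coordinates, is clean in at least $2^{-q-1}n$ columns. By Lemma 8.5, with constant probability the trial chooses all these sets and obtains seeds for all of them.

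Each $K_1\cap K_j$ is large. By Lemma 8.4, the predictors in step 2 have error $C\epsilon^c$ on $\mathcal M$. They are Lipschitz, so $\mathcal C$ is a $(\theta_0,C\epsilon^c)$-seed for $[q]$. A second use of Lemma 8.4 gives a constant $c_3\in(0,1]$ such that
$$|g_K(x(K))-x|\le C\epsilon^{c_3}\quad\text{for all }x\in\mathcal M\text{ and large }K.$$
Take $c_2=c_3/2$.

Suppose that column $i$ is not lost, and let $K$ be its set of clean coordinates. The clipped vector $g_K(\tilde X_i(K))$ is within $C\epsilon^{c_3}$ of $X_i$. It therefore satisfies (2) and (3), so $i$ is decoded.

Whichever $Z_i$ is selected, (3) shows that it is within $2\tau$ of $X_i$ on a set $K'$ omitting at most $2\beta q$ coordinates. This set is large, and so
$$|Z_i-X_i|\le\tau+|g_{K'}(Z_i(K'))-g_{K'}(X_i(K'))|+C\epsilon^{c_3}\le C\tau.$$
Since $C\tau+\sigma\le\sqrt\tau$, every clean entry is counted in (4). The trial accepts. ∎

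**Lemma 8.7.** *In any solution of (2)–(4), every decoded column that is not lost satisfies $|Z_i-X_i|\le C\epsilon^c$.*

**Proof.** Let $W$ be the set of these columns. For a small constant $\theta>0$, put $\bar\alpha=\alpha+(2^q+1)\theta/2$. Choose $\theta$ so that (6) holds with $\bar\alpha$ in place of $\alpha$.

Define increasing tolerances $\tau_0=2\sqrt\tau$ and $\tau_{s+1}=C\tau_s^c$, with the constants required by the claim below. For $i\in W$, put
$$K_i^s=\{j:|Z_i(j)-X_i(j)|\le\tau_s\}.$$
By (3), each $K_i^s$ omits at most $2\beta q$ coordinates. By (4), each $j$ belongs to $K_i^s$ for at least $(1-2\alpha)n$ indices $i\in W$.

*Claim.* Suppose that $K\subset K_i^s$ for at least $\theta n$ indices $i\in W$. If $l\in W$ and $K'=K\cap K_l^s$ is large, then $K\subset K_l^{s+1}$.

To prove this, fix $j\in K$ and put $g(x)=g_{K',j}(x(K'))-x(j)$. This function depends only on $x(K)$, and (2) gives $|g(Z_i)|\le\tau$ for all $i\in W$. Thus $|g(X_i)|\le C\tau_s$ for at least $\theta n$ indices. By Lemma 8.3, $|g|\le C\tau_s^c$ on $\mathcal M$. Consequently
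$$|Z_l(j)-X_l(j)|\le|g(Z_l)|+|g(X_l)|+C|Z_l(K')-X_l(K')|\le\tau_{s+1},$$
which proves the claim.

*Choosing a stable tolerance.* The sum $\sum_{i\in W}\#K_i^s$ is nondecreasing in $s$ and is at most $qn$. So for some $s\le q/\theta$, we have $K_i^s=K_i^{s+1}$ for all but at most $\theta n$ indices. Discard the exceptions. Group the remaining indices by $K_i^s$, and discard the groups with fewer than $\theta n$ members. At most $(2^q+1)\theta n$ indices have been discarded, so some groups remain.

For a remaining group $a$, let $B_a$ be the complement of its coordinate set, and put $b_a=\#B_a/q$. Let $w_a$ be its share of the remaining indices. Then
$$b_a\le2\beta,\qquad\sum_{a:\,j\in B_a}w_a\le2\bar\alpha\quad\text{for every }j. \tag{15}$$
If the coordinate sets of two groups had a large intersection, the claim would show that each contains the other. Hence
$$b_a+b_{a'}\ge\delta\qquad(a\ne a'). \tag{16}$$

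*Some $B_a$ is empty.* First suppose $\beta<\delta/4$. Then (15) and (16) allow only one group. Its weight is $1>2\bar\alpha$, so its set $B_a$ is empty.

Otherwise $\bar\alpha<\delta/4$. Averaging (15) over $j$ gives $\sum_aw_ab_a<\delta/2$. In particular, the smallest of the $b_a$, say $b_1$, is less than $\delta/2$. If $B_1$ were nonempty, (15) would give $w_1<1/2$. By (16), we would then have
$$\sum_aw_ab_a\ge w_1b_1+(1-w_1)(\delta-b_1)\ge\delta/2,$$
a contradiction.

In both cases the claim applies with $K=[q]$. Every $K_l^s$ is large, so $|Z_l-X_l|\le\tau_{s+1}$ for every $l\in W$. Since $s$ is bounded, $\tau_{s+1}\le C\epsilon^c$. ∎

By Lemmas 8.6 and 8.7, on $\mathcal E$ a constant number of trials recovers every column that is not lost to within $C\epsilon^c$, with probability at least $0.99$.

#### 8.1.5 Removing the dependence on the ambient dimension

Return to $\mathcal M\subset\mathbb R^p$. Choose $\gamma>0$ so that $(\alpha+\gamma,\beta+\gamma,\delta-\gamma)$ satisfies (6). Fix $j$, and let $\pi$ select coordinate $j$ followed by $q-1$ independent uniform coordinates. We show that $q$ can be chosen independently of $p$.

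*The geometry is preserved.* The normalized chords $(x-y)/|x-y|$ contain a $1/(2A)$-net whose size depends only on $d$ and $A$. To see this, fix a small $r$ and cover $\mathcal M$ by $Cr^{-2d}$ balls $B(x_a,r^2)$. A chord of length at least $r$ is, after normalization, within $Cr$ of a normalized chord between two centers. A shorter chord has both endpoints in some $B(x_a,2r)$. By (A1) and Cauchy's estimates, its normalization is within $Cr$ of the unit sphere of the $d$-dimensional range of $\Psi_{x_a}'(0)$. Each such sphere has an $r$-net of size $Cr^{-d}$, which proves the assertion.

Each element of the net has at least $\delta p$ coordinates of size at least $1/A$. By Hoeffding's inequality, for a large constant $q$ the following holds with probability at least $0.99$: for every element of the net, at least $(\delta-\gamma)q$ of the selected coordinates have this size. Call such a $\pi$ *good*.

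For good $\pi$, every chord has at least $(\delta-\gamma)q$ selected coordinates of size at least $|x-y|/(2A)$. In particular,
$$|x-y|/(2A)\le|\pi x-\pi y|\le|x-y|.$$
The charts $\pi\circ\Psi_x$ now show that $\pi\mathcal M$, with the image measure, belongs to $\mathcal A(d,2A^2,\delta-\gamma)$.

*The sparsity is preserved.* Consider a column that is not lost. For large constant $q$, Hoeffding's inequality shows that more than $(\beta+\gamma)q$ of its selected entries lie in $\Omega$ with probability at most $\gamma/100$. Declare it lost in the submatrix when this happens. By Markov's inequality, with probability at least $0.99$ at most $\gamma n$ columns are newly lost. The corruption of the submatrix is then $(\alpha+\gamma,\beta+\gamma)$-sparse.

*Combining the runs.* Apply (13) to each good $\pi$. By Fubini's theorem and Markov's inequality, the following holds with probability at least $1-Cpe^{-cn}$ over $X$: for every $j$, the probability that $\pi$ is good but $\mathcal E$ fails for $\pi X$ is at most $0.01$.

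Fix such an $X$, any admissible $S,E$, and a column $i$ that is not lost. A run can fail for this column in five ways: $\pi$ is not good, $\mathcal E$ fails, too many columns are lost, column $i$ is lost, or no trial succeeds. Each contributes at most $0.01$ to the failure probability. So the recorded value is within $C\epsilon^c$ of $X_i(j)$ with probability at least $0.95$.

The median of $n$ independent runs fails with probability at most $e^{-cn}$. A union bound over the entries gives the probability stated in the theorem. Finally, $\epsilon\le2(\sigma+e^{-n^{1/d}})^{c_0}$ for $\sigma\le1$. If $\epsilon$ exceeds the small constant assumed above, the output zero satisfies the theorem after enlarging $C$. ∎

### 8.2 Proof of Theorem 4.4

**A family of manifolds.** Choose $\delta'\in(\delta,1)$, and put $p'=\lfloor\delta'p\rfloor$ and $s_j=j/p'$. For $\phi$ in the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, define
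$$\Phi_j(\phi)=\frac1{4d}\sum_{l=1}^d\big(s_j^{2l-2}\cos\phi(l)+s_j^{2l-1}\sin\phi(l)\big)\quad(j\le p'),$$
and set $\Phi_j=0$ for $j>p'$.

The first $p'$ coordinates of $\Phi(\phi)-\Phi(\phi')$ are the values at the $s_j$ of a polynomial of degree less than $2d$. Its coefficient norm is at least $c\operatorname{dist}(\phi,\phi')$. By (9), for each $\lambda>0$ there is $\kappa>0$ such that its absolute value is at least $2\kappa\operatorname{dist}(\phi,\phi')$ outside a subset of $[0,1]$ of length at most $\lambda$. This subset consists of at most $2d$ intervals, so it contains at most $\lambda p'+2d$ of the $s_j$. Choose $\lambda$ so that, for large $p$, this number is less than both $p'-\delta p$ and $p'/3$.

By Cauchy's estimates, there is $\kappa_1\in(0,1/2]$ with the following property. If $\Delta:\mathbb T^d\to\mathbb R^p$ extends holomorphically to $|\operatorname{Im}\phi|<1$ with $|\Delta|\le\kappa_1$, then $\Delta$ is $\kappa$-Lipschitz. Call such a $\Delta$ *small*. For small $\Delta$, the image of the uniform measure under $\Phi+\Delta$ belongs to $\mathcal A(d,A,\delta)$, with charts $u\mapsto(\Phi+\Delta)(\phi+u)$ and with $A$ independent of $p$.

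Let $\phi_1,\dots,\phi_n$ be independent and uniform, and put $X_i=\Phi(\phi_i)$. Let $X'$ be a sample from a member of the class, coupled with $X$. Suppose that the entries where $X$ and $X'$ differ by more than $\sigma$ can be split into two admissible supports $\Omega$ and $\Omega'$. The matrix equal to $X'$ on $\Omega$ and to $X$ elsewhere is then an admissible observation of both samples. If this happens together with $|X-X'|\ge2\varepsilon$ with probability at least $1/2$, then error $\varepsilon$ is unavoidable. Unless stated otherwise, we take $X_i'=(\Phi+\Delta)(\phi_i)$. We write $\mathbf e_1$ for the first coordinate vector.

**(a)** If $\alpha>1/2$, take $\Delta=\kappa_1\mathbf e_1$ and split the first row into halves.

If $\beta>\delta/2$, choose $\delta'<2\beta$. Obtain $X'$ from $X$ by replacing $\phi_1$ with $\phi_1+\xi$, for a fixed small $\xi\ne0$. Split the first $p'$ entries of the first column into halves.

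If $\alpha>1/4$ and $\beta>\delta/4$, choose $\delta'<4\beta$. Let $\Phi_j'(\phi)=\Phi_j(\phi+\xi)$ for $j\le p'/2$, and $\Phi_j'=\Phi_j$ otherwise. For a sufficiently small fixed $\xi\ne0$, the difference $\Phi'-\Phi$ is small. Put
$$X_i'=\Phi'(\phi_i)\quad(i\le n/2),\qquad X_i'=\Phi'(\phi_i-\xi)\quad(i>n/2).$$
These columns are independent and identically distributed. The difference $X-X'$ is supported on the blocks $\{j\le p'/2,\ i\le n/2\}$ and $\{p'/2<j\le p',\ i>n/2\}$. Split each block like a checkerboard. Each color has at most $n/4+1$ entries per row and $p'/4+1$ per column, so both colors are admissible.

In all three cases $|X-X'|\ge c$.

**(b)** Let $k=\lceil n^{1/d}\rceil$. The real trigonometric polynomials of degree at most $k$ in each variable form a space of dimension $N=(2k+1)^d\ge2n$. Let $G$ be a standard Gaussian element of this space, for the $L^2$ norm of the uniform measure. For a suitable $C$, the perturbation $\Delta=e^{-Ck}G\,\mathbf e_1$ is small with probability at least $0.99$.

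Sample from $\Phi+\Delta$, replace the first entry of the first column by zero, and reveal all the $\phi_i$. The observations depend on $G$ only through $G(\phi_2),\dots,G(\phi_n)$. Given these values, $G(\phi)$ is Gaussian with some variance $v(\phi)\le N$. The integral of $v$ is the dimension of the subspace vanishing at $\phi_2,\dots,\phi_n$, which is at least $N/2$. Hence $v(\phi_1)\ge N/4\ge1$ with probability at least $1/3$.

In that case any estimate of $G(\phi_1)$ errs by at least $1/2$ with conditional probability at least $0.6$. Since $0.2-0.01>1/6$, some small $\Delta$ forces an error of $e^{-Ck}/2$ with probability at least $1/6$.

**(c)** Let $t(\phi)=d^{-1}\sum_l\cos\phi(l)$. Choose $a\in(0,1)$ so that $U=\{t>1-2a\}$ has measure at most $\alpha/2$, and put
$$\Delta=\sigma T_k(t+2a)\,\mathbf e_1.$$
On the complex strip, $|\Delta|\le\sigma C^k$. Take the largest $k$ for which $\sigma C^k\le\kappa_1$.

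Outside $U$ we have $|\Delta|\le\sigma$. Where $t>1-a$, we have $|\Delta|\ge\sigma(1+a)^k\ge c\sigma^{1-c}$. For large $n$, with probability at least $1/2$, at most $\alpha n$ of the $\phi_i$ lie in $U$ and at least one satisfies $t(\phi_i)>1-a$. Take $\Omega=\{(1,i):\phi_i\in U\}$ and $\Omega'=\emptyset$.

**(d)** The translation $\Delta=\kappa_1\mathbf e_1$ preserves pairwise distances. The same columns are therefore used to estimate $X_1$ and $X_1'$. The adversary adds $\kappa_1$ to the first entry of each of these columns of $X$, and leaves $X'$ uncorrupted. The estimator receives identical inputs in the two cases, while $|X_1-X_1'|=\kappa_1$.

**(e)** Let $\Delta$ be $\mathbf e_1$ times a nonzero $C^\infty$ bump function supported in the set $U$ of part (c). Scale it so that it is $\kappa$-Lipschitz, and so that it and its first $k$ derivatives are bounded by $\kappa_1$. Then $\Phi+\Delta$ belongs to the enlarged class. For large $n$, with probability at least $1/2$, the matrices $X$ and $X'$ differ in at most $\alpha n$ entries, all in the first row, and $|X-X'|\ge c_k$. ∎
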